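\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xinf}{\mathcal{X}_{\infty}}
\newcommand{\RA}{\mathcal{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\BB}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dvg}{div}

\title{A Short Proof of Convergence for Semi-Definite Inner Approximations of Robust Domains of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xue, Wang, Zhan, Wang and She introduced a semi-definite program for state-constrained perturbed polynomial systems with a uniformly locally exponentially stable equilibrium. Their main theorem states that, under their assumptions on the data and for a parameter $\delta\geq 1$, the program has feasible polynomials that approximate a Zubov value function uniformly from above, and that the strict one sub-level sets of these polynomials exhaust the interior of the maximal robust domain of attraction in measure. We give a short proof of this theorem. The polynomials are obtained by a single convolution with Landau's kernel, and the argument needs only continuity of the value function, which we prove directly. Apart from elementary analysis, the only result quoted is Putinar's Positivstellensatz. An example shows that the Lipschitz property used in the original proof can fail under the hypotheses of the theorem.
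\end{abstract}

\section{Introduction}
\label{sec:intro}

The maximal robust domain of attraction $\RA$ of a perturbed system consists of the initial states whose trajectories respect a state constraint and tend to the equilibrium for every perturbation input. This paper concerns the question of whether convex optimization can approximate the interior of $\RA$ arbitrarily well from inside.

Two lines of work lead to this question. In the first, finite-horizon regions of attraction of polynomial systems are approximated by semi-definite programs, from outside in \cite{HK} and from inside in \cite{KHJ}. In the second, which goes back to Zubov \cite{Zubov}, the domain of attraction is described as a sub-level set of a value function. Camilli, Gr\"une and Wirth \cite{CGW} treated perturbations in this way. Gr\"une and Zidani \cite{GZ} added state constraints and obtained a continuous value function $v$ with $\{v<1\}=\RA^{\circ}$.

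Xue, Wang, Zhan, Wang and She \cite{XWZWS} joined the two lines by relaxing the equation for $v$ to a semi-definite program. Their main theorem \cite[Subsection 3.3]{XWZWS} says that feasible polynomials approximate $v$ uniformly from above and hence recover $\RA^{\circ}$ in measure. The proof builds on the results of \cite{GZ}, including the viscosity characterization of $v$. It then argues that $v$ is locally Lipschitz, smooths $v$ by a lemma of Lin, Sontag and Wang \cite{LSW}, and approximates the smooth function and its gradient by a polynomial. The closest later result known to us is that of Jones and Peet \cite{JP}, for systems without perturbations or state constraints. It also passes through a Lipschitz estimate, a mollification and a polynomial approximation. The Lipschitz estimate is the delicate step of this scheme, and in \cite{JP} it is obtained for sufficiently large parameters.

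We show that this step is unnecessary and that the two approximation steps can be merged. The function $w=1-v$ is continuous, has compact support, and grows at least at a prescribed rate along every trajectory. For a suitable $\ell$, the integral
\[
P_k(x)=c_k\int\Big(1-\frac{\|x-y\|^2}{\ell^2}\Big)^k w(y)\,dy
\]
is a polynomial, and a change of variables along the flow shows that it inherits the growth property up to an error that tends to zero. Then $1+\epsilon/2-P_k$ is feasible for large $k$.

The paper makes two contributions.
\begin{enumerate}
\item We prove the main theorem of \cite{XWZWS} under its original hypotheses: Assumptions \ref{ass:sys} and \ref{ass:data}, a ball constraint in the description of the perturbation set (Assumption \ref{ass:ball}), and $\delta\geq 1$. The proof has three short lemmas. It uses no viscosity solutions, no Lipschitz estimate for $v$, and no result of \cite{GZ}, \cite{LSW} or \cite{XWZWS}.
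\item We show that for every $\delta\geq 1$ there is an admissible system for which $v$ is not locally Lipschitz. Thus the new proof also closes a gap in the original one.
\end{enumerate}

The ingredients have well-known sources. The kernel is the one from Landau's proof of the Weierstrass theorem \cite{Landau}, and the error estimate is a form of Friedrichs' commutator lemma \cite{Friedrichs}; see also \cite{DL}. The statements of Lemmas \ref{lem:cont} and \ref{lem:domain} are due to Gr\"une and Zidani \cite{GZ}, and we give direct proofs so that no work is left to a citation. The nested balls in Lemma \ref{lem:domain} are in the spirit of the backward construction of Ingalls, Sontag and Wang \cite{ISW}. The proof of Theorem \ref{thm:inner}, and the device of adding a constant before applying Putinar's theorem, follow \cite{XWZWS}. The simplification comes from applying the commutator estimate to a polynomial kernel and the merely continuous function $w$.

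Section \ref{sec:pre} fixes the setting. Section \ref{sec:main} contains the theorems and their proofs. Section \ref{sec:ex} gives the example, and Section \ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}

Subsection \ref{sub:rda} describes the systems under study, and Subsection \ref{sub:sos} recalls the one theorem that we quote.

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball with center $x$ and radius $r$, and $\mu$ for Lebesgue measure. The interior and the complement of a set $A$ are $A^{\circ}$ and $A^c$, and $a_+=\max\{a,0\}$.

\subsection{Robust Domains of Attraction}
\label{sub:rda}

Consider the system
\begin{equation}
\label{eq:sys}
\dot x(t)=f(x(t),d(t)),\qquad x(t)\in\Rn,\quad d(t)\in D,
\end{equation}
where $f$ is polynomial and $D=\{d\in\mathbb{R}^m\mid h^D_i(d)\leq 1,\ i=1,\dots,m_D\}$ is a nonempty compact set defined by polynomials $h_i^D$. Let $\DD$ be the set of measurable inputs $d:[0,\infty)\to D$.

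\begin{assumption}
\label{ass:sys}
\begin{enumerate}
\item The state constraint set $\X=\{x\mid h_j(x)<1,\ j=1,\dots,n_{\X}\}$ is bounded, and the $h_j$ are nonnegative polynomials with $h_j(0)=0$.
\item There are $C,\sigma,\bar r>0$ such that every solution of \eqref{eq:sys} with $\|x(0)\|\leq\bar r$ and $d\in\DD$ stays in $\X$ and satisfies $\|x(t)\|\leq Ce^{-\sigma t}\|x(0)\|$ for all $t\geq 0$.
\end{enumerate}
\end{assumption}

\begin{definition}
The \emph{maximal robust domain of attraction} $\RA$ is the set of initial states from which, for every $d\in\DD$, the solution of \eqref{eq:sys} stays in $\X$ for all $t\geq0$ and tends to $0$. Its subsets are called \emph{robust domains of attraction}.
\end{definition}

The method of \cite{XWZWS} takes as data an enclosing ball and an initial estimate of $\RA$.

\begin{assumption}
\label{ass:data}
\begin{enumerate}
\item The ball $\BB=\{x\mid h(x)\geq 0\}$, where $h(x)=R-\|x\|^2$, contains $\X$.
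\item A polynomial $q$, positive on $\Rn\setminus\{0\}$, and a number $\alpha>0$ are given such that $\Xinf=\{x\mid q(x)<\alpha\}$ satisfies $0\in\Xinf\subseteq\RA$.
\end{enumerate}
\end{assumption}

Assumptions \ref{ass:sys} and \ref{ass:data} are in force throughout. Both follow from the standing hypotheses of \cite{XWZWS}.

\subsection{Sum-of-Squares Certificates}
\label{sub:sos}

For polynomials $a_1,\dots,a_r$ in variables $z$, let $M(a_1,\dots,a_r)$ be the set of polynomials $s_0+\sum_i s_ia_i$ in which $s_0,\dots,s_r$ are sums of squares. Its members are nonnegative on the set $S=\{z\mid a_1(z)\geq0,\dots,a_r(z)\geq 0\}$.

\begin{theorem}[Putinar \cite{Putinar}]
\label{thm:putinar}
If $N-\|z\|^2\in M(a_1,\dots,a_r)$ for some number $N$, then every polynomial that is strictly positive on the (possibly empty) set $S$ belongs to $M(a_1,\dots,a_r)$.
\end{theorem}

\section{Approximation of Robust Domains of Attraction}
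\label{sec:main}

Subsection \ref{sub:cut} makes the flow global. Subsection \ref{sub:value} studies the value function and states the semi-definite program. Subsection \ref{sub:analysis} constructs the polynomials and proves the main theorem.

\subsection{System Reformulation}
\label{sub:cut}

Choose a smooth compactly supported function $\chi$ on $\Rn$ that equals $1$ on $\BB$, and put $F(x,d)=\chi(x)f(x,d)$. Let $L$ bound the operator norm of $\partial F/\partial x$ on $\Rn\times D$. For $d\in\DD$, let $\Psi^d_t(x)$ be the solution of $\dot x=F(x,d(t))$ with initial state $x$. Each $\Psi_t^d$ is a bijection of $\Rn$, and Gronwall's inequality, applied forward and backward in time, gives
\begin{equation}
\label{eq:gronwall}
e^{-Lt}\|x-y\|\leq\|\Psi^d_t(x)-\Psi^d_t(y)\|\leq e^{Lt}\|x-y\|.
\end{equation}
Since $F=f$ on $\X\times D$, replacing $f$ by $F$ does not change $\RA$. Since inputs can be concatenated, $\Psi_t^d(\RA)\subseteq\RA$.

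\subsection{The Value Function and the Semi-Definite Program}
\label{sub:value}

Fix $\delta>0$ and $s>0$. As in \cite{XWZWS}, define the running cost
\[
g(x)=\begin{cases}
\alpha-\alpha\exp\big(-\|x\|^s/\dist(x,\Xinf^c)\big), & x\in\Xinf,\\
q(x), & x\notin\Xinf.
\end{cases}
\]
The function $g$ is continuous, because both expressions tend to $\alpha$ at $\partial\Xinf$. It is positive away from $0$ and at least $\alpha$ outside the bounded set $\Xinf$, so it has a positive lower bound outside each neighborhood of $0$. Also $g(x)=O(\|x\|^s)$ as $x\to0$.

Put $b(x)=\min_j(1-h_j(x))_+^{\delta}$. Then $b$ is continuous, $0\leq b\leq 1$, $b(0)=1$ and $\{b>0\}=\X$. Define
\[
E(x,d,t)=\exp\Big(-\delta\int_0^t g(\Psi^d_\tau(x))\,d\tau\Big),\qquad
J(x,d,t)=E(x,d,t)\,b(\Psi^d_t(x)),
\]
and
\begin{equation}
\label{eq:w}
w(x)=\inf_{d\in\DD,\ t\geq0}J(x,d,t),\qquad v(x)=1-w(x).
\end{equation}
Then $v$ is the value function of \cite{XWZWS}. That paper extends $f$ outside $\BB$ differently, but the extension has no effect on \eqref{eq:w}, since $J$ vanishes when a trajectory first leaves $\X$.

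Taking $t=0$ gives $0\leq w\leq b$, so $w$ vanishes outside $\X$. The identity $J(x,d,t+\tau)=E(x,d,t)\,J(\Psi^d_t(x),d(t+\cdot),\tau)$ and concatenation of inputs give
\begin{equation}
\label{eq:dp}
w(x)\ \leq\ E(x,d,t)\,w(\Psi^d_t(x))\ \leq\ J(x,d,t')\qquad\text{for } d\in\DD \text{ and } 0\leq t\leq t'.
\end{equation}

\begin{lemma}
\label{lem:cont}
The function $w$ is continuous on $\Rn$, and $w(0)=1$.
\end{lemma}

\begin{proof}
For small $x$, exponential stability gives $\|\Psi^d_t(x)\|\leq C\|x\|$ and $\int_0^\infty g(\Psi_t^d(x))\,dt=O(\|x\|^s)$, uniformly in $d$. Hence $w(x)\to 1=w(0)$ as $x\to 0$.

Given $\epsilon>0$, choose $r>0$ with $w\geq1-\epsilon$ on $B(0,r)$. Since $g$ has a positive lower bound outside this ball, there is $T$ such that $E(x,d,T)\leq\epsilon$ whenever the trajectory avoids the ball during $[0,T]$. Put
\[
w_T(x)=\inf_{d\in\DD,\ 0\leq t\leq T}J(x,d,t).
\]
The functions $J(\cdot,d,t)$ with $t\leq T$ are equicontinuous by \eqref{eq:gronwall}, because $F$ is bounded and $g,b$ are uniformly continuous on bounded sets. So $w_T$ is continuous.

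Now let $d\in\DD$ and $t>T$. If the trajectory from $x$ avoids $B(0,r)$ during $[0,T]$, then $w_T(x)\leq E(x,d,T)\leq\epsilon$. If it lies in $B(0,r)$ at a time $\tau\leq T$, then \eqref{eq:dp} gives
\[
J(x,d,t)\geq(1-\epsilon)E(x,d,\tau)\geq J(x,d,\tau)-\epsilon\geq w_T(x)-\epsilon .
\]
In both cases $w_T(x)\leq J(x,d,t)+\epsilon$. Hence $w\leq w_T\leq w+\epsilon$, and $w$ is a uniform limit of continuous functions.
\end{proof}

\begin{lemma}
\label{lem:domain}
$\{x\mid w(x)>0\}=\RA^{\circ}$.
\end{lemma}

\begin{proof}
Let $w(x)>0$ and $d\in\DD$. Both factors of $J(x,d,t)$ are at least $w(x)$ for all $t$. So the trajectory stays in $\X$ and $g$ has a finite integral along it. It must therefore enter $B(0,\bar r)$, and then it tends to $0$. Thus the open set $\{w>0\}$ lies in $\RA$.

Conversely, suppose that $B_0=B(x_0,\rho)\subseteq\RA$ with $\rho>0$ and $w(x_0)=0$. By \eqref{eq:gronwall},
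\begin{equation}
\label{eq:balls}
B(\Psi^d_t(x_0),e^{-L}\rho)\subseteq\Psi^d_t(B_0)\subseteq\RA\subseteq\X\qquad\text{for } d\in\DD,\ 0\leq t\leq 1.
\end{equation}
So the trajectories from $x_0$ stay in one compact subset of $\X$ up to time $1$, and there is $c>0$ with $E(x_0,d,t)\geq J(x_0,d,t)\geq c$ for all $d$ and all $t\leq1$. For $t\geq 1$, \eqref{eq:dp} gives $J(x_0,d,t)\geq c\,w(\Psi^d_1(x_0))$. As $w(x_0)=0$, we conclude that $\inf_d w(\Psi^d_1(x_0))=0$. By continuity, $w$ has a zero $x_1$ in the compact closure of $\{\Psi^d_1(x_0)\mid d\in\DD\}$. Choose $d_0\in\DD$ with $\|\Psi^{d_0}_1(x_0)-x_1\|\leq e^{-L}\rho/2$. Then \eqref{eq:balls} gives
\[
B_1:=B(x_1,e^{-L}\rho/2)\subseteq\Psi^{d_0}_1(B_0)\subseteq\RA .
\]

Repeating this step yields inputs $d_k$ and balls $B_k$, centered at zeros $x_k$ of $w$ and with radii tending to $0$, such that $B_{k+1}\subseteq\Psi_1^{d_k}(B_k)$. Let $d(k+t)=d_k(t)$ for $0\leq t<1$. The nonempty compact sets $(\Psi^d_k)^{-1}(B_k)$ decrease, so they have a common point $y\in B_0\subseteq\RA$. Since $\Psi^d_k(y)\in B_k$ and $\Psi_k^d(y)\to0$, we get $x_k\to0$. This contradicts Lemma \ref{lem:cont}, because $w(x_k)=0$.
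\end{proof}

The program of \cite{XWZWS} minimizes $\int_{\BB\setminus\Xinf}u\,d\mu$ over polynomials $u(x)$ subject to
\begin{equation}
\label{eq:sos}
\begin{aligned}
-\nabla u\cdot f-\delta q\,(1-u)&\in M(h,\ q-\alpha,\ 1-h^D_1,\dots,1-h^D_{m_D}),\\
u-1&\in M(h,\ h_j-1),\\
u-h_j&\in M(h,\ q-\alpha,\ 1-h_1,\dots,1-h_{n_{\X}}),
\end{aligned}
\end{equation}
for $j=1,\dots,n_{\X}$. The first line is in the variables $(x,d)$ and the others are in $x$. Once the degrees of $u$ and of the sums of squares are bounded, this is a semi-definite program. As in \cite[Subsection 3.3]{XWZWS}, a \emph{solution} of \eqref{eq:sos} means a feasible polynomial, with no bound on the degrees. We write
\[
\Omega(u)=\{x\in\BB\mid u(x)<1\}.
\]

\begin{theorem}
\label{thm:inner}
For every $\delta>0$ and every solution $u$ of \eqref{eq:sos}, the set $\Omega(u)$ is an open robust domain of attraction.
\end{theorem}

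\begin{proof}
The second constraint gives $u\geq1$ on $\BB\setminus\X$, so $\Omega(u)=\X\cap\{u<1\}$ is open. Let $x\in\Omega(u)$ and $d\in\DD$, and let $\tau\in(0,\infty]$ be the first exit time of the trajectory from $\X$. Since $\Xinf\subseteq\RA$, it suffices to show that the trajectory meets $\Xinf$ before time $\tau$.

Suppose it does not. By the first constraint, $\xi(t)=1-u(\Psi^d_t(x))$ satisfies $\dot\xi\geq\delta q(\Psi^d_t(x))\,\xi$ almost everywhere on $[0,\tau)$. Hence $\xi(t)\geq e^{\delta\alpha t}\xi(0)>0$ on this interval. As $u$ is bounded on $\BB$, the time $\tau$ is finite and $\xi(\tau)>0$. This is impossible, because $\Psi^d_\tau(x)\in\BB\setminus\X$.
\end{proof}

\subsection{Analysis of \eqref{eq:sos}}
\label{sub:analysis}

The last hypothesis of \cite{XWZWS} can always be met by adding a redundant constraint to the description of $D$.

\begin{assumption}
\label{ass:ball}
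For some $i$ and some $R_D\geq0$, we have $h_i^D(d)=\|d\|^2-R_D$.
\end{assumption}

Put $\ell=3\sqrt R$. For integers $k\geq2$, let $K_k(z)=c_k(1-\|z\|^2/\ell^2)_+^k$, where $c_k$ is chosen so that $\int K_k=1$. This is a $C^1$ function with compact support. Define
\begin{equation}
\label{eq:P}
P_k(x)=c_k\int_{\X}\Big(1-\frac{\|x-y\|^2}{\ell^2}\Big)^k w(y)\,dy ,
\end{equation}
a polynomial of degree at most $2k$. If $\|x\|<2\sqrt R$ and $y\in\X$, then $\|x-y\|<\ell$. Hence $P_k$ equals the convolution $K_k*w$ on a neighborhood of $\BB$.

\begin{lemma}
\label{lem:kernel}
The polynomials $P_k$ converge to $w$ uniformly on $\BB$, and there are numbers $\eta_k\to0$ such that
\[
\nabla P_k(x)\cdot f(x,d)\geq\delta g(x)w(x)-\eta_k\qquad\text{for all }(x,d)\in\BB\times D .
\]
\end{lemma}

\begin{proof}
Put $N_k(z)=nK_k(z)+\|z\|\,\|\nabla K_k(z)\|$. Since $K_k$ decreases radially, the second term equals $-z\cdot\nabla K_k(z)$, and integration by parts gives $\int N_k=2n$. For $0<r<\ell$ we have
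\[
c_k\,\mu(B(0,r/2))\Big(1-\frac{r^2}{4\ell^2}\Big)^k\leq1,\qquad
\sup_{\|z\|\geq r}N_k(z)\leq(n+2k)\,c_k\Big(1-\frac{r^2}{\ell^2}\Big)^{k-1}.
\]
So $N_k$, which is supported in $B(0,\ell)$, tends to $0$ uniformly outside each neighborhood of $0$. Consequently
\[
e_k(\varphi):=\sup_x\int N_k(x-y)\,|\varphi(y)-\varphi(x)|\,dy\longrightarrow0
\]
for every continuous $\varphi$ with compact support. By Lemma \ref{lem:cont}, this applies to $w$ and to $gw$. As $K_k\leq N_k$, we have $|K_k*\varphi-\varphi|\leq e_k(\varphi)$, which proves the first assertion.

Fix $x\in\BB$ and a constant input $d\in D$, and abbreviate $\Psi_t=\Psi^d_t$ and $F=F(\cdot,d)$. For small $t\geq0$, substitute $z=\Psi_t(y)$ and use the first inequality in \eqref{eq:dp}:
\begin{align*}
P_k(\Psi_t(x))-w(x)
&=\int K_k(\Psi_t(x)-z)\,\big[w(z)-w(x)\big]\,dz\\
&\geq\int K_k\big(\Psi_t(x)-\Psi_t(y)\big)\,\det\Psi_t'(y)\,\Big[\frac{w(y)}{E(y,d,t)}-w(x)\Big]\,dy .
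\end{align*}
Here $\Psi_t'$ is the Jacobian matrix. Its determinant is positive and has $t$-derivative $\dvg F(y)$ at $t=0$. The last integrand and its $t$-derivative are continuous in $(t,y)$ and vanish for $y$ outside a fixed compact set, so we may differentiate under the integral. Equality holds at $t=0$. Comparing right derivatives there gives
\begin{align*}
\nabla P_k(x)\cdot F(x)\geq{}&\delta\,\big(K_k*(gw)\big)(x)\\
&+\int\Big[\nabla K_k(x-y)\cdot\big(F(x)-F(y)\big)+K_k(x-y)\dvg F(y)\Big]\big[w(y)-w(x)\big]\,dy .
\end{align*}
Since $\|F(x)-F(y)\|\leq L\|x-y\|$ and $|\dvg F|\leq nL$, the first bracket is at most $LN_k(x-y)$ in absolute value. As $F(x)=f(x,d)$, the second assertion follows with $\eta_k=\delta e_k(gw)+Le_k(w)$.
\end{proof}

The next two theorems together form the main theorem of \cite{XWZWS}.

\begin{theorem}
\label{thm:exist}
Let Assumptions \ref{ass:sys}, \ref{ass:data} and \ref{ass:ball} hold, and let $\delta\geq1$ and $\epsilon>0$. For all sufficiently large $k$, the polynomial $p=1+\epsilon/2-P_k$ is a solution of \eqref{eq:sos} and satisfies
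\[
0<p(x)-v(x)<\epsilon\qquad\text{for all }x\in\BB .
\]
\end{theorem}

\begin{proof}
We have $p-v=\epsilon/2+w-P_k$, so the displayed bounds hold for large $k$ by Lemma \ref{lem:kernel}. On $(\BB\setminus\Xinf)\times D$ we have $g=q\geq\alpha$, and the same lemma gives
\[
-\nabla p\cdot f-\delta q(1-p)=\nabla P_k\cdot f-\delta qP_k+\frac{\delta q\epsilon}{2}
\geq\frac{\delta\alpha\epsilon}{2}-\eta_k-\delta\max_{\BB}\big(q\,|P_k-w|\big),
\]
which is positive for large $k$. Next, $p>v\geq1-b$ on $\BB$. Where $h_j\geq1$ we have $b=0$, so $p>1$. Where $h_j\leq1$ we have $b\leq(1-h_j)^\delta\leq1-h_j$, so $p>h_j$.

Thus, for $u=p$, each left side in \eqref{eq:sos} is strictly positive on the set defined by the polynomials on its right. Each right side contains $h=R-\|x\|^2$, and the first also contains $h+1-h_i^D=R+R_D+1-\|(x,d)\|^2$, with $i$ as in Assumption \ref{ass:ball}. Theorem \ref{thm:putinar} now gives \eqref{eq:sos}.
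\end{proof}

\begin{theorem}
\label{thm:conv}
Under the hypotheses of Theorem \ref{thm:exist}, let $\epsilon_k>0$ tend to $0$, and let $p_k$ be any solutions of \eqref{eq:sos} with $0\leq p_k-v<\epsilon_k$ on $\BB$. Such solutions exist by that theorem. Then $\Omega(p_k)\subseteq\RA^{\circ}$ for all $k$, and
\[
\lim_{k\to\infty}\mu\big(\RA^{\circ}\setminus\Omega(p_k)\big)=0 .
\]
\end{theorem}

\begin{proof}
By the bounds on $p_k$ and Lemma \ref{lem:domain},
\[
\{w\geq\epsilon_k\}\subseteq\Omega(p_k)\subseteq\{w>0\}=\RA^{\circ}.
\]
The indicator functions of the sets $\{0<w<\epsilon_k\}\subseteq\X$ tend to $0$ pointwise, so dominated convergence completes the proof.
\end{proof}

\begin{remark}
The three lemmas use only that $b$ is continuous, $0\leq b\leq1$, $b(0)=1$ and $\{b>0\}=\X$. The hypothesis $\delta\geq1$ serves only to give $b\leq(1-h_j)_+$. For $0<\delta<1$, Theorems \ref{thm:exist} and \ref{thm:conv} therefore remain true if $v$ is defined with $b=\min_j(1-h_j)_+$.
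\end{remark}

\section{Example and Discussion}
\label{sec:ex}

In \cite[Subsection 3.2]{XWZWS} the function $v$ is asserted to be locally Lipschitz on $\Rn$, and the smoothing step there relies on this. An earlier arXiv version of that paper makes the assertion only for $\delta\geq L_f/\alpha$, where $L_f$ is the Lipschitz constant of $f$ on $\BB$. Some restriction of this kind is needed.

\begin{example}
Fix $\delta\geq1$ and consider the scalar system
\[
\dot x=\delta x\big(x^2-\tfrac14\big),
\]
with $h_1(x)=q(x)=x^2$, $0<\alpha<\frac14$ and $R=2$. The system does not depend on the perturbation, and we take $h_1^D(d)=d^2$. For $\delta=1$ this is the first example of \cite{XWZWS}, adapted there from \cite{HK}, with the perturbation set to zero. All our assumptions hold, and $\RA=(-\frac12,\frac12)$.

Let $\sqrt\alpha<x<\frac12$. Up to the time at which the trajectory from $x$ reaches $\sqrt\alpha$, the integral of $\delta g$ equals
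\[
\int_{\sqrt\alpha}^{x}\frac{y}{\frac14-y^2}\,dy=\frac12\ln\frac{\frac14-\alpha}{\frac14-x^2}.
\]
The rest of the trajectory adds a finite amount independent of $x$, and $b\geq(3/4)^\delta$ throughout. Hence $w(x)\geq c\,(\frac14-x^2)^{1/2}$ for some $c>0$, whereas $w(\frac12)=0$. So $v$ is not Lipschitz in any neighborhood of the point $\frac12\in\BB$.
\end{example}

Continuity, on the other hand, cannot be avoided: Theorem \ref{thm:exist} exhibits $v$ as a uniform limit of polynomials on $\BB$. The proof above thus uses exactly the regularity of $v$ that the conclusion requires.

Like the theorem of \cite{XWZWS}, our results concern the existence of feasible polynomials. We make no claim about the minimizers of the program at fixed degree. Formula \eqref{eq:P} involves the unknown function $w$, so it is a tool for the proof and does not replace solving the program.

\section{Conclusion}
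\label{sec:con}

We have reproved the existence and convergence theorem of \cite{XWZWS} under its original hypotheses. The value function is continuous, its strict one sub-level set is $\RA^{\circ}$, and one convolution with Landau's kernel, followed by a constant shift, turns it into a feasible polynomial. The argument also covers the systems whose value function is not Lipschitz.

\end{document}
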